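# Lower Bounds for Warmstarting the Homogeneous and Self-Dual Interior Point Method from an Optimal Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** The warmstarts of Skajaa, Andersen and Ye use only the optimal solution of the previous problem, mixed with the cold starting point using a weight $\lambda$. We show what this can cost a path-following method on linear programs with a large number $n$ of variables.

First, we give problems on which their points are perfectly centered and improve the standard complexity bound, and which a coldstart solves in one iteration. The warmstart nevertheless needs $\Omega(\sqrt n\log\frac1{1-\lambda})$ straight steps in the $\ell_\infty$-neighborhood of radius $1/2$ to reach the tolerance $(1-\lambda)/2$. This holds for $0.99\le\lambda\le1-\exp(-10^{-6}\sqrt n)$. In the wide neighborhood, exponentially many steps can be needed if $1-\lambda$ and the tolerance are small enough.

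Second, we consider any deterministic strategy that builds a centered point from the exact previous solution without seeing the problem data. For perturbation sizes $\delta$ and tolerances $\epsilon$ in a specified range, it needs $\Omega(\sqrt n\log(\delta/\epsilon))$ steps in the $\ell_\infty$-neighborhood on a problem that a stored intermediate iterate solves in one iteration. This order is optimal when $\delta/\epsilon\ge2n$. If the strategy stays close to the previous solution, a coldstart needs only $O(n^{1/4}+\log\log(1/\epsilon))$ iterations on the same problem.

**Keywords** Warmstart · Interior point method · Homogeneous model · Lower bound

## 1 Introduction

Suppose that a linear program $\mathcal P$ has been solved and that a nearby program $\hat{\mathcal P}$ comes next. An interior point method (IPM) can ignore the first computation and *coldstart*. It can restart from an intermediate iterate saved while solving $\mathcal P$. Or it can construct a starting point from the optimal solution $(x^*,y^*,s^*)$ of $\mathcal P$.

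The second option is developed by Yildirim and Wright [14] and by Gondzio and Grothey [6]. The third is more convenient, since it needs no access to the inside of the solver. Skajaa, Andersen and Ye [11] propose two such points, $\mathrm{W_P}$ and $\mathrm{W_{PD}}$, for the homogeneous and self-dual (HSD) model [13], and report substantial savings. Their analysis rests on the iteration bound

$$O\big(\sqrt n\,\log(\Psi(z^0)/\epsilon)\big),\tag{1}$$

where $\Psi(z^0)$ measures the residuals and the complementarity gap at the starting point. They give conditions under which warmstarting decreases $\Psi$. Chen et al. [4] extend this analysis to quadratic cones, and Chen, Goulart and Jones [3] construct an exactly centered point by smoothing the old solution. These results compare upper bounds. They leave open whether a smaller $\Psi$ means fewer iterations, and whether anything is lost by discarding the intermediate iterates.

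Unhelpful warmstarts have been observed experimentally [12], and Parker et al. [9] construct misleading warmstarts for the simplex method. The lower bounds for path following that we know of concern a prescribed central path and do not compare starting strategies. Deza, Terlaky and Zinchenko [5] bend the path with redundant constraints. With this technique, Mut and Terlaky [8] force $n^{1/2-\varepsilon}$ predictor-corrector iterations for a constant reduction of the gap. Allamigeon et al. [1] construct paths that require exponentially many straight segments, a measure of complexity studied further in [2].

Our contribution is a set of problems that attain (1) from the old solution and are easy from another starting point.

- For $\mathrm{W_P}$ and $\mathrm{W_{PD}}$, the ratio of warm to cold iterations of the predictor-corrector method can be $\Omega(\sqrt n\log\frac1{1-\lambda})$, although $\Psi$ decreases (Theorem 1). The range of $\lambda$ covered includes the value $0.99$ used in [11].
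- For $\lambda$ sufficiently close to 1 and a sufficiently small tolerance, the ratio can be exponential, even in the wide neighborhood (Theorem 2).
- No other deterministic formula that turns the exact old solution into a centered point can replace the stored iterates. In a specified range of perturbations and tolerances, each such formula attains the worst-case order on a problem where a stored iterate needs one iteration. Each one that stays close to the old solution can also lose to a coldstart (Theorem 3).

The hard part of our examples combines two known devices: a polygon approximating a smooth curve, as in Powell [10], and a repeated constraint, as in [5, 8]. We then hide this part from the coldstart while leaving it in the way of the warmstart. The results are asymptotic, and we have not tried to optimize constants.

We consider linear programs $\min\{c^Tx: Ax=b,\ x\ge0\}$ with $x\in\mathbb R^n$ and $A$ of full row rank. The vector of ones is $e$, the indicator vector of a set $J$ is $1_J$, and $\circ$ is the elementwise product. Quotients of vectors are elementwise, and unmarked norms are Euclidean. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

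Section 2 describes the model, and Section 3 analyzes the hard block. Section 4 treats the points of [11], and Section 5 treats arbitrary strategies. Section 6 lists open questions.

## 2 Homogeneous Self-Dual Model

Write $z=(x,\tau,y,s,\kappa)$ and $N=n+1$. Let $r=(r_p,r_d,r_g)$, where

$$r_p(z)=Ax-b\tau,\qquad r_d(z)=c\tau-A^Ty-s,\qquad r_g(z)=b^Ty-c^Tx-\kappa .$$

We also put

$$\langle z,z'\rangle=x^Ts'+s^Tx'+\tau\kappa'+\kappa\tau',\qquad \mu(z)=\frac{\langle z,z\rangle}{2N},\qquad \Psi=\max\{\mu,\|r_p\|,\|r_d\|\}.$$

Since $y^Tr_p+x^Tr_d+\tau r_g=-N\mu$, we have $\langle z,z'\rangle=0$ whenever $r(z)=r(z')=0$.

Fix a starting point $z^0$ with $x^0,s^0,\tau^0,\kappa^0>0$. The feasible set of the HSD model [13] consists of the pairs $(z,\theta)$ with $x,s,\tau,\kappa\ge0$ and

$$r(z)=\theta\,r(z^0),\qquad \langle z,z^0\rangle=(1+\theta)N\mu(z^0).\tag{2}$$

Expanding $\langle z-\theta z^0,z-\theta z^0\rangle=0$ gives $\mu(z)=\theta\mu(z^0)$, and hence $\Psi(z)=\theta\Psi(z^0)$. The tolerance $\epsilon$ is *reached* when $\Psi(z)\le\epsilon$. The cold starting point is $\mathrm C=(e,1,0,e,1)$.

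We use three neighborhoods, defined through the vector of products $P=(x\circ s,\tau\kappa)$:

$$\mathcal N_2(\eta):\ \|P-\mu e\|\le\eta\mu,\qquad \mathcal N_\infty:\ \|P-\mu e\|_\infty\le\tfrac12\mu,\qquad \mathcal N^-(\omega):\ P\ge\omega\mu e .$$

A *trajectory* from $z^0$ is a polygonal curve in the feasible set that begins at $(z^0,1)$. Our lower bounds count the segments of trajectories contained in a neighborhood. They do not depend on how directions and step sizes are chosen.

Our upper bounds are for the Mizuno–Todd–Ye (MTY) method [7], which satisfies (1). At $z\in\mathcal N_2(1/4)$, its predictor direction is the unique solution of

$$r(d)=-r(z),\qquad s\circ d_x+x\circ d_s=-x\circ s,\qquad \kappa d_\tau+\tau d_\kappa=-\tau\kappa .$$

The method follows $d$ as far as $\mathcal N_2(1/2)$ allows. It then returns to $\mathcal N_2(1/4)$ by a Newton centering step with $\theta$ fixed. Each iteration gives at most two segments in $\mathcal N_2(1/2)\subset\mathcal N_\infty$.

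**Lemma 1** *Let $\chi=\|(d_x\circ d_s,d_\tau d_\kappa)\|/\mu(z)$. An MTY iteration multiplies $\theta$ by $1-\alpha$, where $0<\alpha\le1$ and $1-\alpha\le4\chi\alpha^2$.*

*Proof* This is the standard estimate from [7]. A step $\alpha$ changes $\mu$ to $(1-\alpha)\mu$. It changes $P-\mu e$ to a vector of norm at most $(1-\alpha)\mu/4+\alpha^2\chi\mu$. All steps up to the positive root of $4\chi\alpha^2=1-\alpha$ therefore stay in $\mathcal N_2(1/2)$. □

Throughout, $k=\lfloor n/100\rfloor$. We call a number $K$ *admissible* if

$$100\le K\le\exp(10^{-6}\sqrt n).$$

If such a number exists, then $k\ge10^{11}$.

## 3 A Parabolic Block

Assume $k\ge10^{11}$. Put $h=k^{-1/2}$, $m=\lfloor10^{-4}k\rfloor$, and $t_j=\frac12\exp((j-1)h)$ for $j=1,\dots,m$. The block consists of vectors $g_i\in\mathbb R^2$, indexed by a set $I$ of size $k+1+m$:

- $k$ *repeated* vectors $(1,0)$;
- one vector $g_o=(0,k)$;
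- $m$ *tangent* vectors $g_j=(-2/t_j,\,1/t_j^2)$.

The line $1+g_j^T(t,Y)=0$ touches the parabola $Y=t^2$ at $t=t_j$. We will show that the repeated vectors drive the iterates along this parabola, inside a strip too thin for long segments.

A *state* consists of numbers $p>0$, $M>0$, $a$, $w$ and positive vectors $X,S\in\mathbb R^I$ such that

$$M/2\le X_iS_i\le3M/2\qquad(i\in I),\tag{3}$$

$$|S_i-p-g_i^T(a,w)|\le p/k\qquad(i\in I),\tag{4}$$

$$\tfrac1k\textstyle\sum_{i\in I}X_ig_i\in(-\infty,2]\times[\tfrac14,2].\tag{5}$$

For a state we write

$$t=a/p,\quad Y=w/p,\quad \nu=M/p,\quad \sigma_i=S_i/p,\quad t_+=\max\{t,0\},\quad R=1+2t_+ .$$

Let $\bar X$ be the mean of $X_i$ over the repeated indices. Let $F_r=\frac1k\sum_jX_jt_j^{r-2}$, where the sum is over the tangent indices. Then (5) reads

$$\bar X\le2+2F_1,\qquad \tfrac14\le X_o+F_0\le2.\tag{6}$$

**Lemma 2** *Every state satisfies $\nu\le5R^2$ and $\sum_{i\in I}X_i\le9kR^2$.*

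*Proof* From $\sigma_o>0$ and (4) we get $Y\ge-2/k$. Since $t_j\ge1/2$, it follows that $\sigma_j\ge0.99-2t_+/t_j$. Multiply by $X_j/k$, sum over $j$ and use (3):

$$0.99F_2\le2t_+F_1+1.5\cdot10^{-4}\nu .$$

Write $F_2=2\phi^2$ with $\phi>0$. By Cauchy–Schwarz and (6), $F_1\le\sqrt{F_0F_2}\le2\phi$. Solving the resulting quadratic inequality gives

$$\phi\le2.03\,t_++0.01\sqrt\nu .$$

Averaging the lower bound in (3) over the repeated indices gives

$$\nu\le2\bar X(1+t_++1/k)\le4.01(1+t_+)(1+2\phi)\le4.62R^2+0.081R\sqrt\nu .$$

Here we used $(1+t_+)(1+4.06t_+)\le1.15R^2$. If $\nu>5R^2$, the right-hand side is less than $0.97\nu$, which is impossible. Hence $\nu\le5R^2$ and $\phi\le1.04R$. Finally,

$$\textstyle\sum_IX_i=k\bar X+X_o+kF_2\le k(2+4.16R)+2+2.17kR^2\le9kR^2.\qquad□$$

**Lemma 3** *If a state has $1/2\le t\le t_m$, then $D=Y-t^2$ satisfies*

$$-2t^2/k\le D\le10^9t^2/k .$$

*Proof* By (4),

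$$|t_j^2\sigma_j-(t_j-t)^2-D|\le t_j^2/k.\tag{7}$$

The largest node $t_j\le t$ has $t-t_j\le ht$. So $\sigma_j>0$ gives the lower bound on $D$.

In particular $Y\ge t^2/2$, and so $\sigma_o\ge kt^2/2$. Since $R\le4t$, Lemma 2 gives $\nu\le80t^2$. By (3), $X_i\le120t^2/\sigma_i$ for all $i$. Thus $X_o\le240/k\le1/8$, and (6) yields

$$\frac k8\le kF_0\le120\,t^2\sum_j\frac1{t_j^2\sigma_j}.\tag{8}$$

Write $D=\Lambda t^2/k$. We may assume $\Lambda\ge8$. A node outside $[t/2,2t]$ has $(t_j-t)^2\ge\max\{t,t_j\}^2/4$, so $t_j^2\sigma_j\ge t^2/5$ by (7). These nodes contribute at most $600m\le0.06k$ to the right-hand side of (8).

The remaining nodes are at least $ht/2$ apart and satisfy $t_j^2\sigma_j\ge(t_j-t)^2+D/2$. We bound the nearest node on each side of $t$ separately and compare the others with an integral. Their part of the sum in (8) is at most

$$\frac4D+\frac2{ht}\int_{-\infty}^{\infty}\frac{du}{u^2+D/2}=\frac k{t^2}\Big(\frac4\Lambda+\frac{2\sqrt2\,\pi}{\sqrt\Lambda}\Big)\le\frac{13k}{t^2\sqrt\Lambda}.$$

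Therefore $0.065\le1560/\sqrt\Lambda$, which gives $\Lambda\le10^9$. □

**Lemma 4** *Let $K$ be admissible. Consider a polygonal curve in the $(t,Y)$-plane, each point of which comes from a state. If it starts with $t=0$ and ends with $R^2\ge K/20$, then it has $\Omega(\sqrt n\log K)$ segments.*

*Proof* Put $T=(\sqrt{K/20}-1)/2$. Admissibility gives $0.6\le T\le t_m$ and $\log(2T)=\Omega(\log K)$. The $t$-ranges of the segments cover $[1/2,T]$.

Suppose one segment covers $[t',t'']\subset[1/2,T]$ with $t'<t''$. On this segment $Y$ is affine in $t$. Lemma 3 therefore gives

$$\frac{(t''-t')^2}4=D\Big(\frac{t'+t''}2\Big)-\frac{D(t')+D(t'')}2\le\frac{(10^9+2)\,t''^2}k .$$

As $k\ge10^{11}$, this implies $\log(t''/t')=O(k^{-1/2})$. Covering $[1/2,T]$ thus takes $\Omega(\sqrt k\log(2T))$ segments. □

## 4 Warmstarting from $\mathrm{W_P}$ and $\mathrm{W_{PD}}$

Write $\bar\lambda=1-\lambda>0$. Both points of [11] have $x^0=\lambda x^*+\bar\lambda e$ and $\tau^0=1$. Their other components are

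$$\mathrm{W_P}:\quad s^0=\mu^0e/x^0,\quad y^0=0,\quad\kappa^0=\mu^0,$$

$$\mathrm{W_{PD}}:\quad s^0=\lambda s^*+\bar\lambda e,\quad y^0=\lambda y^*,\quad\kappa^0=(x^0)^Ts^0/n,$$

where $\mu^0>0$ is a parameter.

### 4.1 Hiding a Subspace from the Coldstart

Let $n\ge100$. Let $I$ be an index set with $|I|\le n/50$, let $V_0\subset\mathbb R^I$ be any subspace, and let $1\le\ell\le k$. Partition the $n$ indices into $I,H,J_0,J_1$, with $|H|=\ell$ and $|J_0|=\lceil n/4\rceil$. Then $|J_1|\ge0.71n$.

Let the rows of $A_0$ be an orthonormal basis of

$$V=(V_0\times\{0\})+\operatorname{span}(e)\subset\mathbb R^{I\cup H}.$$

Let $A$ be block diagonal, consisting of $A_0$ and the identity on $J_0\cup J_1$. Put

$$x^*=1_{H\cup J_1},\quad s^*=1_{I\cup J_0},\quad y^*=0,\qquad \hat x=x^*-1_H,\quad\hat s=s^*+1_H .$$

The two problems are

$$\mathcal P=(A,b^\circ,c^\circ)=(A,Ax^*,s^*),\qquad\hat{\mathcal P}=(A,b,c)=(A,A\hat x,\hat s).$$

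The perturbations $\Delta b=b-b^\circ$ and $\Delta c=c-c^\circ$ have norm at most $\sqrt\ell$. Since $\|b^\circ\|,\|c^\circ\|\ge\sqrt n/2$, their relative size is at most $2\sqrt{\ell/n}$.

**Lemma 5** *From $\mathrm C$, one predictor step solves $\hat{\mathcal P}$ exactly. One step also solves $\mathcal P$ and returns $(x^*,y^*,s^*)$. Both warm points are perfectly centered. If $\lambda\ge0.99$ and $\mu^0\le\bar\lambda$, then on $\hat{\mathcal P}$ both satisfy*

$$0.99\le\Psi(z^0)\le\tfrac23\Psi(\mathrm C).$$

*Proof* Since $\hat x+\hat s=e$, the direction $(\hat x,1,0,\hat s,0)-\mathrm C$ solves the predictor equations for $\hat{\mathcal P}$. After a step $\alpha$ all products equal $1-\alpha$, so the full step is taken. The same argument applies to $\mathcal P$.

The point $\mathrm{W_P}$ is centered by definition. Here $\mathrm{W_{PD}}$ equals $\mathrm{W_P}$ with $\mu^0=\bar\lambda$.

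For the last claim, $\Psi(\mathrm C)\ge\|c-e\|\ge0.84\sqrt n$. Also $\|r_p(z^0)\|\le\|1_H+\bar\lambda s^*\|\le0.11\sqrt n$. The entries of $r_d(z^0)=c-s^0$ equal $-\mu^0$ on $J_1$, equal $1-\mu^0$ on $H$, and lie in $[0,1]$ elsewhere. So $0.99\le\|r_d(z^0)\|\le0.55\sqrt n$. □

Now consider a trajectory for $\hat{\mathcal P}$ from either warm point, with any $\mu^0>0$. Where $\theta>0$, put

$$M=1/\theta,\qquad X=Mx/x^0,\qquad S=Ms/s^0 .$$

**Lemma 6** *We have $X_iS_i=Mx_is_i/\mu(z)$ and $X_i,S_i\le(1+M)N$. There is a number $v$, with $\theta v$ linear in $(z,\theta)$, such that*

$$S_I-(1+v)e\in V_0,\qquad S_i=1+v/\bar\lambda\quad(i\in H),\tag{9}$$

$$X_I-e\in V_0^\perp,\qquad \bar\lambda\textstyle\sum_I(X_i-1)+\sum_H(X_i-1)=0.\tag{10}$$

*Proof* The first claims follow from (2) and $x_i^0s_i^0=\mu(z^0)$. On $I\cup H$ we have $c=e\in V$, and $b$ vanishes on the rows of $A_0$. So (2) implies that, on $I\cup H$,

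$$s-\theta s^0\in V,\qquad x-\theta x^0\in V^\perp .$$

On $I$ the entries of $(x^0,s^0)$ are $(\bar\lambda,\mu^0/\bar\lambda)$. On $H$ they are $(1,\mu^0)$. Substituting gives (9) and (10). □

The direction $e\in V$ is the one that lets the coldstart finish immediately. By (9), its effect on $I$ is damped by the factor $\bar\lambda$ in the warm run.

### 4.2 Summary

**Theorem 1** *Let $K$ be admissible and $1\le\ell\le k$. There is a pair $\mathcal P,\hat{\mathcal P}$ as in Section 4.1, depending only on $n$ and $\ell$, with the following property. If $0<1-\lambda\le\ell/(kK)$, then every trajectory in $\mathcal N_\infty$ for $\hat{\mathcal P}$ that starts from $\mathrm{W_P}$ or $\mathrm{W_{PD}}$ and reaches $\theta\le1/K$ has $\Omega(\sqrt n\log K)$ segments.*

*Proof* Take $V_0=\{(g_i^T(a,w))_{i\in I}:a,w\in\mathbb R\}$. Stop the trajectory when $M$ first equals $K$. By (9),

$$S_i=p+g_i^T(a,w)\quad(i\in I),\qquad p=1+v>1-\bar\lambda>0 .$$

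By (10), $\sum_IX_ig_i=\sum_Ig_i$, which implies (5). Thus every point of the trajectory gives a state. The quantities $\theta p,\theta a,\theta w$ are linear in $(z,\theta)$, and $\theta p>0$. Hence segments map to segments in the $(t,Y)$-plane. Initially $t=0$.

Suppose that $R^2<K/20$ at the last point. By (10) and Lemma 2,

$$\textstyle\sum_HX_i\ge\ell-9\bar\lambda kK/20\ge\ell/2 .$$

So some $i\in H$ has $X_i\ge1/2$, and then $S_i\le3K$. By (9), $p\le1+3K\bar\lambda\le4$. Lemma 2 now gives $K/4\le\nu\le5R^2$, a contradiction. Lemma 4 completes the proof. □

Take $\ell=k$ and $K=1/(1-\lambda)$, and let $\mu^0\le1-\lambda$ and $\epsilon\le(1-\lambda)/2$. By Lemma 5, reaching the tolerance requires $\theta\le1/K$. For the MTY method, the performance measure of [11] therefore satisfies

$$\mathcal R=\frac{\text{warm iterations}}{\text{cold iterations}}=\Omega\Big(\sqrt n\log\frac1{1-\lambda}\Big)$$

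whenever $1/(1-\lambda)$ is admissible. If moreover $1-\lambda\le1/n$ and $\epsilon=(1-\lambda)/2$, this matches (1). The choice $\ell=1$ shows that relative perturbations of size $2/\sqrt n$ suffice when $1-\lambda\le1/(kK)$.

For the wide neighborhood we use the following result of Allamigeon, Benchimol, Gaubert and Joswig [1].

> For every integer $r\ge2$ and every $\omega'\in(0,1)$, there are a number $\bar\mu>1$ and a strictly primal and dual feasible linear program in standard form, with at most $6r$ variables, for which the following holds. Let $\mu'$ denote the mean of the products $x_is_i$. Every polygonal curve of strictly feasible primal-dual points that satisfies $x\circ s\ge\omega'\mu'e$ and joins $\mu'\le1$ to $\mu'\ge\bar\mu$ has at least $2^{r-1}$ segments.

**Theorem 2** *Let $r\ge2$, $\omega\in(0,1)$ and $n=300r$. There are a pair as in Section 4.1 with $\ell=1$ and numbers $K>1$, $\lambda_0<1$ with the following property. For $\lambda_0\le\lambda<1$, every trajectory in $\mathcal N^-(\omega)$ for $\hat{\mathcal P}$ that starts from $\mathrm{W_P}$ or $\mathrm{W_{PD}}$ and reaches $\theta\le1/K$ has at least $2^{r-1}$ segments.*

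*Proof* Take the program above with $\omega'=\omega/(4N)$. Let $I$ be its index set and $\tilde A$ its matrix. Let $(\tilde x,\tilde s)$ be its central point with all products equal to $1/(2N)$. Put

$$V_0=\{u:\tilde s\circ u\in\operatorname{range}\tilde A^T\},\qquad K=4N\bar\mu/\omega .$$

Then $V_0^\perp=\{u:\tilde A(\tilde x\circ u)=0\}$. By (9) and (10), the pair

$$\big(\tilde x\circ X_I,\ \tilde s\circ(S_I-ve)\big)$$

satisfies the primal and dual equality constraints of that program. It is a linear function of $(z,\theta)$ divided by $\theta$, so segments map to segments.

Choose a part of the trajectory that runs from $M=1$ to $M=K$ and has $1\le M\le K$ throughout. On this part, Lemma 6 gives

$$|X_iv|\le\bar\lambda(1+K)^2N^2\le\omega/2,$$

provided $\lambda_0$ is close enough to 1. Since $\omega M\le X_iS_i\le NM$, the products of the image point lie in $[\omega M/(4N),M]$. The image curve is therefore strictly feasible and lies in the required neighborhood. It starts with $\mu'\le1$ and ends with $\mu'\ge\bar\mu$. □

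## 5 Warmstarting by an Arbitrary Strategy

Theorems 1 and 2 might suggest looking for a better formula, or for a rule that adapts $\lambda$ to the size of the perturbation. We now consider all such rules at once.

A *final-iterate strategy* is a deterministic rule whose input is the exact solution $(x^*,y^*,s^*)$, a bound on the perturbation, and the tolerance. Its output is a starting point $z^0\in\mathcal N_\infty$ with $\tau^0=1$. We place no limit on its computational cost. For parameters chosen from this input, the class includes $\mathrm{W_P}$ and the smoothed point of [3]. It also includes $\mathrm{W_{PD}}$ whenever that point lies in $\mathcal N_\infty$.

### 5.1 The Problems

Let $n=2q+3$, let $K$ be admissible, and set

$$\gamma=\frac1{3nK},\qquad0<\delta\le\gamma^8,\qquad\epsilon=\frac\delta{2K}.\tag{11}$$

Index the variables by $\{0\}\cup B\cup E$, where $B=\{1,\dots,2q\}$ and $|E|=2$. Let $y^*=0\in\mathbb R^4$, and define $x^*,s^*$ as follows.

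| index $i$ | $0$ | $1,2,3$ | $4,\dots,2q$ | $E$ |
|---|---|---|---|---|
| $x_i^*$ | $1$ | $\delta$ | $0$ | $0$ |
| $s_i^*$ | $0$ | $0$ | $\delta$ | $\gamma$ |

Let $z^0$ be the output of the strategy, and write $\mu^0=\mu(z^0)$. We call $z^0$ *close* if

$$\|(x^0-x^*,\,s^0-s^*)\|_\infty\le\gamma/100 .$$

We now choose the data. Pick $\hat\gamma\in\{\gamma,\gamma+\delta\}$ such that $|\hat\gamma-s_i^0|\ge\delta/2$ for some $i\in E$. Let $L$ consist of $q$ indices in $\{4,\dots,2q\}$ with the largest values $s_i^0$, and let $H=B\setminus L$. Identify the index set $I$ of Section 3 with a subset of $L$.

Define $\rho=\hat\gamma1_L+1_H$ and $\zeta=\min\{s_1^0,s_2^0,s_3^0\}/(NK)$. Define vectors $G_i\in\mathbb R^2$ for $i\in B\cup E$ by

$$G_i=s_i^0g_i\quad(i\in I),\qquad G_1=(\zeta,0),\quad G_2=(0,\zeta),\quad G_3=(-\zeta,-\zeta),$$

$$G_i=-\tfrac12\textstyle\sum_{j\in I}G_j\quad(i\in E)\qquad\text{if $z^0$ is close}.$$

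All other $G_i$ are zero. Let the rows of $A_0$ be an orthonormal basis of

$$V=\big\{(\rho_iv+G_i^T(a,w))_{i\in B\cup E}:\ v,a,w\in\mathbb R\big\}.$$

The coordinates $1,2,3$ determine $(v,a,w)$. So $\dim V=3$, and columns $1,2,3$ of $A_0$ are linearly independent. With $A=\pm\operatorname{diag}(1,A_0)$, put

$$\mathcal P=(A,Ax^*,s^*),\qquad\hat{\mathcal P}=(A,b,c)=(A,\,A1_{\{0\}},\,\hat\gamma1_E).$$

By the parallelogram law, one of the two signs gives $\|c-s^0-A^Ty^0\|\ge\|c-s^0\|$. We choose that sign, so that on $\hat{\mathcal P}$

$$\Psi(z^0)\ge\delta/2.\tag{12}$$

The columns $0,1,2,3$ form a primal and dual nondegenerate optimal basis of $\mathcal P$. Thus $(x^*,y^*,s^*)$ is its unique solution. The perturbation satisfies $\|\Delta b\|\le2\delta$ and $\|\Delta c\|_\infty\le\delta$.

It is convenient to regroup the $N$ complementary pairs as

$$\mathbf s=(s_B,s_E,x_0,\tau),\qquad\mathbf x=(x_B,x_E,s_0,\kappa).$$

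For $\hat{\mathcal P}$, eliminating $y$ from $r(z)=0$ leaves the conditions

$$x_0=\tau,\qquad(s-c\tau)_{B\cup E}\in V,\qquad x_{B\cup E}\in V^\perp,\qquad\hat\gamma\textstyle\sum_Ex_i+s_0+\kappa=0 .$$

These are equivalent to

$$\mathbf s\in U,\quad\mathbf x\in U^\perp,\qquad\text{where }U=(V\times\{0\}^2)+\operatorname{span}\{(0_B,\hat\gamma,\hat\gamma,1,1)\}.\tag{13}$$

Let $L'=L\cup E$, and let $H'$ consist of $H$ and the last two positions. Both sets have size $N/2$. The subspace $U$ contains the positive vector

$$\hat{\mathbf s}=\hat\gamma1_{L'}+1_{H'} .$$

### 5.2 Comparison of Three Starting Points

We begin with the point chosen by the strategy.

**Lemma 7** *Every trajectory in $\mathcal N_\infty$ for $\hat{\mathcal P}$ that starts from $z^0$ and reaches the tolerance $\epsilon$ has $\Omega(\sqrt n\log K)$ segments.*

*Proof* By (11) and (12), the trajectory reaches $\theta=1/K$. Stop it there for the first time, so that $M=1/\theta\le K$. For $i\in I$ put

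$$S_i=Ms_i/s_i^0,\qquad X_i=Mx_is_i^0/\mu^0 .$$

Then (3) holds, and the initial values $X_i^0$ lie in $[1/2,3/2]$. We verify (4) and (5) with $p=1$.

By (2) and (13), there are unique numbers $v,a,w$ such that

$$Ms_i=s_i^0+\rho_iv+G_i^T(a,w)\qquad(i\in B).$$

Let $\bar s=\min_Ls_i^0$. Each of the $q-3$ indices in $H\setminus\{1,2,3\}$ satisfies

$$s_i^0\le\bar s,\qquad x_i^0\ge\mu^0/(2\bar s),\qquad Ms_i=s_i^0+v .$$

Positivity gives $v>-\bar s$. By (2), $\sum_iMs_ix_i^0\le(1+M)N\mu^0$, and hence

$$v\le\frac{2(1+M)N}{q-3}\,\bar s\le6K\bar s .$$

For $i\in I$ we obtain

$$|S_i-1-g_i^T(a,w)|=\hat\gamma|v|/s_i^0\le12\gamma K=4/n\le1/k .$$

This is (4).

Next, $M\mathbf x-\mathbf x^0\in U^\perp$ gives

$$\sum_{i\in I}(X_i-X_i^0)\,g_i=-\frac1{\mu^0}\sum_{i\in\{1,2,3\}\cup E}(Mx_i-x_i^0)\,G_i.\tag{14}$$

By (2), $|Mx_i-x_i^0|\le(1+K)N\mu^0/s_i^0$. The choice of $\zeta$ therefore bounds the contribution of the indices $1,2,3$ by $4$ in the maximum norm.

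The indices in $E$ contribute only if $z^0$ is close. In that case $s_j^0\le\gamma/50$ for $j\in I$. So the common vector $G_i$, $i\in E$, has maximum norm at most $\frac12(k+4m)\gamma/50\le k\gamma/50$. Orthogonality to the last generator in (13) gives

$$-\sum_Ex_i^0\le\sum_E(Mx_i-x_i^0)\le\frac{s_0^0+\kappa^0}{\hat\gamma}.$$

Closeness gives $x_0^0\ge0.99$ and $s_i^0\ge0.99\gamma$ on $E$. Since $\tau^0=1$ and all initial products are at most $1.5\mu^0$, both outer terms are at most $4\mu^0/\gamma$ in absolute value. Thus $E$ contributes at most $0.08k$ to (14).

In both cases, (14) has maximum norm at most $0.1k$. The vector $\frac1k\sum_IX_i^0g_i$ lies in $(-\infty,1.5]\times[0.5,1.51]$, so (5) follows.

Every point of the trajectory therefore gives a state, with $(t,Y)=(a,w)$. Segments map to segments, because $\theta a$ and $\theta w$ are linear in $(z,\theta)$. Initially $t=0$. At the end, Lemma 2 gives $K=\nu\le5R^2$. Now apply Lemma 4. □

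By a *stored iterate* we mean a point $z^1\in\mathcal N_2(1/4)$ that is feasible, with $\theta=\delta$, for the coldstarted model of $\mathcal P$. The MTY run on $\mathcal P$ produces one if the predictor step that passes $\theta=\delta$ is stopped at that value.

**Lemma 8** *Started from any stored iterate, one MTY iteration on $\hat{\mathcal P}$ reaches the tolerance $\epsilon$.*

*Proof* We have $\mu(z^1)=\delta$, and $\tau^1\le2N$ by (2). The point $z'=z^1-\delta\,\mathrm C$ has zero residual for $\mathcal P$, and $|\tau'|\le2N$. Hence $x_0'=\tau'$ and $(s'-\tau's^*)_{B\cup E}\in V$. Since $\|s^*-c\|_\infty\le\delta$, there is a vector $f$ with

$$\mathbf s^1\in f+U,\qquad\|f\|_\infty\le3N\delta .$$

We next bound $\mathbf s^1$ from below. From $A(x'-\tau'x^*)=0$ we get

$$\rho^Tx^1=\delta\rho^Te+3\delta\tau'\le7N\delta .$$

For $z^*=(x^*,1,0,s^*,0)$ we have $\langle z',z^*\rangle=0$, and so

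$$\gamma\textstyle\sum_Ex_i^1+s_0^1+\kappa^1\le\langle z^1,z^*\rangle=\delta\langle\mathrm C,z^*\rangle\le N\delta .$$

As $\hat\gamma\le2\gamma$, these two bounds give $\hat{\mathbf s}^T\mathbf x^1\le9N\delta$. All products at $z^1$ are at least $\delta/2$. Therefore $\mathbf s^1_i\ge\gamma/(18N)$ for every $i$.

By (13), the predictor direction for $\hat{\mathcal P}$ at $z^1$ satisfies

$$d_{\mathbf s}\in-f+U,\qquad(\mathbf x^1/\mathbf s^1)\circ d_{\mathbf s}=-(\mathbf x^1+d_{\mathbf x})\in U^\perp .$$

So $d_{\mathbf s}$ minimizes $\sum_i\mathbf x^1_i\mathbf s^1_i(d_i/\mathbf s^1_i)^2$ over $d\in-f+U$. Comparing with $d=-f$ and using $N\le1/(100\gamma)$, we obtain

$$\|d_{\mathbf s}/\mathbf s^1\|\le\sqrt3\,\|f/\mathbf s^1\|\le100N^{5/2}\delta/\gamma\le\gamma^4 .$$

Since $d_{\mathbf x}/\mathbf x^1=-e-d_{\mathbf s}/\mathbf s^1$, it follows that $\chi\le3\gamma^4$.

The residuals $r_p,r_d$ of $z^1$ for $\mathcal P$ have norm at most $\sqrt n\,\delta$. The perturbation changes each by at most $2N\sqrt n\,\delta$. Thus $\Psi(z^1)\le\delta/\gamma^2$ on $\hat{\mathcal P}$. By Lemma 1, one iteration reduces this to at most $12\gamma^2\delta\le\epsilon$. □

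Finally we turn to the coldstart. The two columns in $E$ were chosen to cancel the parabolic block exactly in this run.

**Lemma 9** *If $z^0$ is close, then the coldstarted MTY method on $\hat{\mathcal P}$ reaches any tolerance $\epsilon'\in(0,1/4)$ in $O(n^{1/4}+\log\log(1/\epsilon'))$ iterations.*

*Proof* The vectors $G_i$ sum to zero over $L\cup E$ and also over $H$. Checking the generators of $U$ shows that

$$\hat{\mathbf x}=1_{L'}-\hat\gamma1_{H'}\in U^\perp .$$

We claim that all iterates have the form

$$\mathbf s=\theta e+\xi_1\hat{\mathbf s},\qquad\mathbf x=\theta e+\xi_2\hat{\mathbf x}.\tag{15}$$

This holds at $\mathrm C$. Such vectors are constant on $L'$ and on $H'$, and we denote their values by the subscripts $L$ and $H$. For a direction that preserves (15) and has the prescribed change in $\theta$, the Newton system reduces to two equations in the changes of $\xi_1$ and $\xi_2$. Their determinant is $-\hat\gamma^2\mathbf x_L\mathbf s_H-\mathbf s_L\mathbf x_H\ne0$. Newton directions are unique, so both predictor and corrector preserve (15).

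By (2), $\mathbf s_H\le4$. Also $\hat{\mathbf s}^T\mathbf x=\theta\,\hat{\mathbf s}^Te\le\theta N$. This gives $\mathbf x_H\le2\theta$, and hence $\mathbf s_H\ge1/4$.

Put $u=\hat\gamma\mathbf s_H/\mathbf s_L$ and $u'=\hat\gamma\mathbf x_L/\mathbf x_H$. Centrality gives $u'\le3u$. By (15), $\mathbf s_L=(1-\hat\gamma)\theta+\hat\gamma\mathbf s_H$. Therefore $0<u<1$ and

$$\frac u{1-u}=\frac{\hat\gamma\,\mathbf s_H}{(1-\hat\gamma)\theta}=\Theta(\gamma/\theta).\tag{16}$$

For the predictor, let $\beta=(\mathbf s+d_{\mathbf s})/\mathbf s$, so that $e-\beta=(\mathbf x+d_{\mathbf x})/\mathbf x$. The two numerators are multiples of $\hat{\mathbf s}$ and $\hat{\mathbf x}$, respectively. Thus $\beta_L=u\beta_H$ and $1-\beta_H=-u'(1-\beta_L)$. Solving gives

$$\beta_H=\frac{1+u'}{1+uu'},\qquad1-\beta_L=\frac{1-u}{1+uu'} .$$

The entries of $d_{\mathbf x}\circ d_{\mathbf s}$ are $\mathbf x_i\mathbf s_i\beta_i(1-\beta_i)$, and $|\beta_i(1-\beta_i)|\le12u(1-u)$. With (16), this yields

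$$4\chi\le Q\min\{\gamma/\theta,\ \theta/\gamma\},$$

where $Q\ge\sqrt n$ is a constant multiple of $\sqrt n$.

We apply Lemma 1 in three phases.

1. The first iteration gives $\theta\le Q\gamma$.
2. While $j\le|\log(\theta/\gamma)|\le j+1$, each iteration lowers $\log\theta$ by at least $\min\{1/2,(2Q\exp(-j))^{-1/2}\}$. Summing over the integers $0\le j\le\log(2Q)$ shows that $O(\log Q+\sqrt Q)=O(n^{1/4})$ iterations bring $\theta$ below $\gamma/(2Q)$.
3. From then on $Q\theta/\gamma\le1/2$, and each iteration replaces this quantity by at most its square.

Since $\Psi(\mathrm C)\le\sqrt n$, the last phase takes $O(\log\log(1/\epsilon'))$ iterations. □

### 5.3 Summary

Lemmas 7–9 give the following.

**Theorem 3** *Let $n$ be odd, let $K$ be admissible, and let $\gamma,\delta,\epsilon$ satisfy (11). For every final-iterate strategy there are linear programs $\mathcal P,\hat{\mathcal P}$ with the following properties. They share a matrix with four orthonormal rows, and $\|\Delta b\|\le2\delta$, $\|\Delta c\|_\infty\le\delta$. The solution of $\mathcal P$ is unique and nondegenerate. To reach the tolerance $\epsilon$ on $\hat{\mathcal P}$:*

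1. *every trajectory in $\mathcal N_\infty$ from the strategy's point needs $\Omega(\sqrt n\log(\delta/\epsilon))$ segments;*
2. *the MTY method needs one iteration from any stored iterate;*
3. *if the strategy's point is close, the MTY method needs $O(n^{1/4}+\log\log(1/\epsilon))$ iterations from $\mathrm C$.*

For $K\ge n$, the order in item 1 cannot be increased. To see this, take the smoothed point of [3] defined by

$$x^0-s^0=x^*-s^*,\qquad x^0\circ s^0=\delta^2e,\qquad y^0=y^*,\qquad\tau^0=1,\qquad\kappa^0=\delta^2 .$$

It moves each entry of $(x^*,s^*)$ by at most $\delta$. So $\Psi(z^0)=O(\sqrt n\,\delta)$ on every pair with orthonormal rows and the stated perturbation bounds. By (1), it needs $O(\sqrt n\log(nK))=O(\sqrt n\log(\delta/\epsilon))$ iterations.

The closeness assumption in item 3 holds for every strategy that guarantees residuals of norm at most $\gamma/100$ for all matrices with orthonormal rows, even without a perturbation. Indeed, the given solution is optimal for $(A,Ax^*,s^*)$ whatever $A$ is. A row parallel to $x^0-x^*$ gives $\|r_p\|\ge\|x^0-x^*\|$, and one of the signs $\pm A$ gives $\|r_d\|\ge\|s^0-s^*\|$.

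For example, let $K\ge n$ be admissible and let $\delta=\gamma^8$. Any such strategy then needs $\Omega(\sqrt n\log(1/\epsilon))$ steps, a coldstart needs $O(n^{1/4})$ iterations, and a stored iterate needs one.

## 6 Conclusion and Future Work

For methods confined to $\mathcal N_\infty$, the comparison of upper bounds in [11] cannot be strengthened to a comparison of actual iteration counts. A perfectly centered warm point with smaller $\Psi$ can turn a one-iteration problem into one that attains (1). No deterministic rule that builds a centered point from the exact old solution alone can match a stored iterate on all problems.

These results do not contradict the computational experience in [11]. Our constants are very large, the perturbed problems are degenerate, and practical solvers may leave $\mathcal N_\infty$.

Theorem 3 leaves several cases open. It does not cover randomized strategies, strategies that inspect the problem data, or the wide neighborhood. It also assumes an exact solution as input. The last interior iterate of a solver may retain information that the exact solution lacks, and Lemma 8 suggests that this information can be valuable. It would be useful to know how little additional information makes a warmstart provably competitive with a coldstart.

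## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: *Log-barrier interior point methods are not strongly polynomial.* SIAM J. Appl. Algebra Geom. 2(1), 140–178 (2018).
2. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: *Interior point methods are not worse than Simplex.* arXiv:2206.08810 (2022).
3. Chen, Y., Goulart, P., Jones, C.: *A warmstarting technique for general conic optimization in interior point methods.* arXiv:2512.00693 (2025).
4. Chen, Y., Yang, G., Wang, L., Gan, Q., Chen, H.: *Iteration complexity of an infeasible interior point methods for seconder-order cone programming and its warmstarting.* arXiv:2205.03570 (2022).
5. Deza, A., Terlaky, T., Zinchenko, Y.: *Central path curvature and iteration-complexity for redundant Klee–Minty cubes.* Adv. Mech. Math. 17, 223–256 (2009).
6. Gondzio, J., Grothey, A.: *A new unblocking technique to warmstart interior point methods based on sensitivity analysis.* SIAM J. Optim. 19(3), 1184–1210 (2008).
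7. Mizuno, S., Todd, M.J., Ye, Y.: *On adaptive-step primal-dual interior-point algorithms for linear programming.* Math. Oper. Res. 18(4), 964–981 (1993).
8. Mut, M., Terlaky, T.: *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes.* Optimization Online (2014).
9. Parker, F., Ripsman, D.A., Springer, E., Ghobadi, K.: *Learning warm starts for the simplex method from measured solver cost.* arXiv:2610.20892 (2026).
10. Powell, M.J.D.: *On the number of iterations of Karmarkar's algorithm for linear programming.* Math. Program. 62, 153–197 (1993).
11. Skajaa, A., Andersen, E.D., Ye, Y.: *Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems.* Math. Program. Comput. 5(1), 1–25 (2013).
12. Taheri, B., Molzahn, D.K.: *Not all warm starts help: benchmarking primal-dual initializations for ACOPF algorithms.* arXiv:2606.08984 (2026).
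13. Ye, Y., Todd, M.J., Mizuno, S.: *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm.* Math. Oper. Res. 19(1), 53–67 (1994).
14. Yildirim, E.A., Wright, S.J.: *Warm-start strategies in interior-point methods for linear programming.* SIAM J. Optim. 12(3), 782–810 (2002).
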